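# On the Limits of Memory in the Ozarow–Leung Scheme: The Exact Rate Region of Linear Codes with One Message Point per User

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear codes for the two-user Gaussian broadcast channel with noiseless feedback in which each message is mapped to one real number. This class contains the Ozarow–Leung (OL) scheme and its linear extensions with any amount of memory. We determine its rate region for every nonsingular noise covariance. The region is attained by time-sharing explicit codes with memoryless updates and period two. For independent noises, we show that no code in the class saves more than a factor of two in power over the original OL scheme used with time-sharing and power allocation. The factor two is tight, even if the extended OL scheme and the LQG code are also allowed in the time-sharing.

## I. Introduction

The Gaussian broadcast channel with feedback (GBCF) carries one private message to each of two receivers, and the transmitter sees both past outputs. Ozarow and Leung [1] adapted the Schalkwijk–Kailath scheme [2] to this channel. In their *OL scheme*, each message is represented by a single real *message point*. The transmitter repeatedly sends a combination of the two estimation errors, and each receiver corrects its estimate using its latest output.

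Murin, Kaspi and Dabora [3] asked what is gained when the receivers also use earlier outputs. They derived the minimum mean square error (MMSE) estimators based on two outputs, which define the *extended OL (EOL) scheme*. They found numerically that EOL is sometimes better than OL and sometimes worse, and they regarded the estimator based on all outputs as intractable. This leaves open how much can be gained from memory of any length, at the receivers or at the transmitter.

A second line of work uses control theory. Elia [4] and Ardestanizadeh, Minero and Franceschetti [5] improved on the OL scheme with the time-invariant *linear quadratic Gaussian (LQG) code*. Finite-horizon designs for symmetric channels appear in [6]–[8].

For independent noises, Belhadj Amor, Steinberg and Wigger [9] found the *linear-feedback capacity region* through a duality with the multiple-access channel. Belhadj Amor and Wigger [10] extended the duality to correlated noises, and gave an iterative scheme with the best linear-feedback sum-rate for independent noises. The codes in [9] may map each message to an arbitrary $n$-dimensional codeword. For codes with one message point per user, that region is therefore only an outer bound. Wu, Minero and Wigger [11] showed that message-point codes are suboptimal for a *common* message. To our knowledge, their rate region for private messages has not been determined.

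***Main Contributions:*** We study real linear codes with one message point per user, allowing arbitrary memory, time variation and decoders.

1. We find their rate region for every nonsingular noise covariance (Theorem 1). The main new step is a reversal symmetry, which shows that codes of period two suffice. These codes have memoryless updates and include the LQG code with real modes as a special case.
2. For independent noises, we show that the OL scheme with time-sharing and power allocation is within a factor of two in power of this region. At equal power, it is within half a bit per user. The new codes approach the factor two over OL, EOL and LQG together (Theorem 2).
3. For independent noises, we show that the class can fall short of superposition coding *without* feedback by an unbounded number of bits (Corollary 2).
4. We show that the same region bounds the mean square errors (MSEs) of linear estimators at every blocklength, even when the encoder is nonlinear (Theorem 3).

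Section II defines the problem and reviews the earlier schemes. Section III derives the region, Section IV compares it with those schemes, and Section V gives examples and treats finite blocklengths.

***Notations:*** Logarithms are natural, and rates are in nats unless stated otherwise. Inequalities between vectors are componentwise, and $u^+=\max(u,0)$. With a rate pair $\mathbf r=(r_1,r_2)\ge0$ we always associate

$$A_i=e^{r_i},\qquad w_i=A_i^2-1,\qquad \Pi=A_1A_2,\qquad q=\Big(\frac{1+\Pi}{A_1+A_2}\Big)^2 .$$

We have $(1+\Pi)^2-w_1w_2=(A_1+A_2)^2$. The quantity $q$ is at least $1$ and is nondecreasing in each $A_i$.

## II. Problem Definition and Previous Results

### A. Problem Definition

Receiver $i\in\{1,2\}$ observes $Y_{i,k}=X_k+Z_{i,k}$ for $k=1,\dots,n$. All signals are real. The noise pairs are i.i.d. copies of a zero-mean Gaussian pair $(Z_1,Z_2)$, with variances $\sigma_i^2>0$ and correlation coefficient $\rho_z\in(-1,1)$.

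The message $M_i$ is uniform over $\lceil e^{nR_i}\rceil$ values. The messages are independent of each other and of the noises. For a given $P>0$, the input must satisfy

$$\sum_{k=1}^n\mathbb E\{X_k^2\}\le nP. \tag{1}$$

A *message-point linear code* has inputs

$$X_k=b_{1,k}\Theta_1+b_{2,k}\Theta_2+\sum_{i=1}^2\sum_{j<k}f_{i,k,j}Y_{i,j}+\Xi_k . \tag{2}$$

Here $\Theta_i$ is any real function of $M_i$. The coefficients are deterministic and may depend on $n$. The optional dither $(\Xi_k)$ is independent of the messages and noises, and may be known to the receivers. The decoders are arbitrary.

Let $\mathcal C_{\rm MP}(P)$ be the closure of the set of rate pairs at which such codes achieve vanishing error probabilities under (1).

For a function $p$ that assigns a power to each rate pair, let $\mathcal T[p](P)$ be the closure of

$$\{\mathbf R\ge0:\ \mathbf R\le\mathbb E\{\mathbf r\}\text{ and }\mathbb E\{p(\mathbf r)\}\le P\text{ for some finitely-valued random pair }\mathbf r\ge 0\}.$$

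This describes time-sharing with power allocation. If $p(\mathbf 0)=0$, mixing with $\mathbf r=\mathbf 0$ gives

$$(P/P')\,\mathcal T[p](P')\subseteq\mathcal T[p](P)\qquad\text{for }P'\ge P. \tag{3}$$

### B. A Short Review of the OL, EOL and LQG Schemes

In this subsection $\rho_z=0$. Let $\pi_i=P+\sigma_i^2$, and let $\epsilon_{i,k}=\hat\Theta_{i,k}-\Theta_i$ be the error of receiver $i$ after $k$ channel uses.

***OL:*** Let $e_1,e_2$ be the current errors, scaled to unit variance and signed so that their correlation $\rho$ is nonnegative. The transmitter sends the multiple of $e_1+ge_2$ that has power $P$, where $g>0$ is fixed. Viewed as a vector in $L^2$, this input makes angles $\varphi_1,\varphi_2$ with $e_1,e_2$, where $\cos(\varphi_1+\varphi_2)=\rho$ and $g=\sin\varphi_1/\sin\varphi_2$.

The MMSE update replaces $e_i$ by $e_i-(\sqrt P\cos\varphi_i/\pi_i)Y_i$. The updated errors have variances $1-(P/\pi_i)\cos^2\varphi_i$ and covariance

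$$\cos\varphi_1\cos\varphi_2\,(\eta-\tan\varphi_1\tan\varphi_2),\qquad \eta\triangleq\frac{\sigma_1^2\sigma_2^2}{\pi_1\pi_2}.$$

At the fixed point used in [1], the new correlation coefficient is $-\rho$. The scheme thus has a fixed point with rates $\mathbf r$ when

$$\frac{P}{\pi_i}\cos^2\varphi_i=1-A_i^{-2}\quad(i=1,2),\qquad (1+\Pi)\tan\varphi_1\tan\varphi_2=1+\Pi\eta. \tag{4}$$

***EOL:*** The encoder is unchanged. At a fixed point the MSEs are proportional to $A_i^{-2k}$ with $A_i>1$, and by [3, Eq. (8)] the updates have the form

$$\epsilon_{i,k}=\epsilon_{i,k-1}-\beta_i a_i^{-k}(\pi_iY_{i,k}-\lambda_iY_{i,k-1}), \tag{5}$$

where $a_1=A_1$, $a_2=\pm A_2$, $\beta_i\ne0$ and $|\lambda_i|<\pi_i$. The OL updates have the same form with $\lambda_i=0$.

Let $P_{\rm OL}(\mathbf r)$ and $P_{\rm EOL}(\mathbf r)$ be the infima of the powers at which these schemes run at a fixed point with rates at least $\mathbf r$.

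***LQG:*** Take distinct real modes $a_1,a_2$ with $|a_i|=A_i>1$, and let $\mathsf K_z$ be the noise covariance. By [5, Thm. 1], the rates $\mathbf r$ are achievable with power $\operatorname{tr}(\mathsf S\mathsf K_z)$, where $\mathsf S$ solves a Riccati equation. That equation is equivalent to $(\mathsf S^{-1})_{ij}=1/(a_ia_j-1)$. Modes of opposite sign are best, and they give

$$P_{\rm LQG}(\mathbf r)=q\,(\sigma_1^2w_1+\sigma_2^2w_2).$$

We use this formula for all $\mathbf r\ge0$.

## III. A New Period-Two Scheme and the Rate Region

We now allow any $\rho_z\in(-1,1)$. Put

$$v_\pm=\operatorname{Var}(Z_1\pm Z_2),\qquad V_\pm=\operatorname{Var}(A_1Z_1\pm A_2Z_2),\qquad \varsigma_i=\sigma_i^2-\rho_z\sigma_1\sigma_2 .$$

Note that $v_-=\varsigma_1+\varsigma_2>0$. Let $\Lambda(\mathbf r)$ be the set of pairs $x,z\ge1$ with

$$(A_1+A_2)^2x+(A_1-A_2)^2z=2(1+\Pi^2), \tag{6}$$

and define

$$\Phi(\mathbf r,x,z)=\tfrac12\big(xV_++zV_--xz\,v_--v_+\big),\qquad P_*(\mathbf r)=\min_{(x,z)\in\Lambda(\mathbf r)}\Phi(\mathbf r,x,z). \tag{7}$$

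**Theorem 1.** *For every $P>0$,*

$$\mathcal C_{\rm MP}(P)=\mathcal T[P_*](P).$$

*If $r_1r_2=0$, then $P_*(\mathbf r)=\sigma_1^2w_1+\sigma_2^2w_2$. Otherwise the minimum in (7) is attained at*

$$x=1+\frac{(1+t)w_1w_2}{(A_1+A_2)^2},\qquad z=1+\frac{(1-t)w_1w_2}{(A_1-A_2)^2}, \tag{8}$$

*where $t$ is the point of $[-1,1]$ nearest to*

$$t_0=\frac{2\Pi(\varsigma_1w_1+\varsigma_2w_2)}{(\varsigma_1+\varsigma_2)w_1w_2}.$$

*When $A_1=A_2$ we have $t=1$, and $z$ is read as $1$.*

The proof uses two lemmas. The first is the usual completion of squares from linear-quadratic control, a finite-horizon version of the argument in [5]. Its matrix recursion is the information-matrix recursion of the dual multiple-access channel in [9], [10].

For a $2\times2$ matrix $\mathsf G\succ0$ and $\mathbf d\in\mathbb R^2$, let

$$\Gamma(\mathsf G,\mathbf d)=\mathbb E\{\boldsymbol\zeta^T\mathsf G^{-1}\boldsymbol\zeta\}\ge0,\qquad \boldsymbol\zeta=(d_1Z_1,d_2Z_2)^T .$$

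**Lemma 1.** *Let $\mathsf G_n\succ0$, $\mathsf G_{k-1}=\mathsf G_k+\mathbf d_k\mathbf d_k^T$, and $\epsilon_{i,k}=\epsilon_{i,k-1}+d_{i,k}Y_{i,k}$. Suppose that each $(\boldsymbol\epsilon_{k-1},X_k)$ is square integrable and independent of the noise pair at time $k$. Then*

$$\sum_{k=1}^n\mathbb E\{X_k^2\}+\mathbb E\{\boldsymbol\epsilon_n^T\mathsf G_n^{-1}\boldsymbol\epsilon_n\}\ \ge\ \mathbb E\{\boldsymbol\epsilon_0^T\mathsf G_0^{-1}\boldsymbol\epsilon_0\}+\sum_{k=1}^n\Gamma(\mathsf G_k,\mathbf d_k). \tag{9}$$

*Equality holds if $X_k=-\mathbf d_k^T\mathsf G_{k-1}^{-1}\boldsymbol\epsilon_{k-1}$ for all $k$.*

*Proof.* The matrix inversion lemma gives

$$\min_{u\in\mathbb R}\ \big[u^2+(\boldsymbol\epsilon+u\mathbf d)^T\mathsf G^{-1}(\boldsymbol\epsilon+u\mathbf d)\big]=\boldsymbol\epsilon^T(\mathsf G+\mathbf d\mathbf d^T)^{-1}\boldsymbol\epsilon,$$

with minimizer $u=-\mathbf d^T(\mathsf G+\mathbf d\mathbf d^T)^{-1}\boldsymbol\epsilon$. Since the new noise is independent and has zero mean,

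$$\mathbb E\{X_k^2+\boldsymbol\epsilon_k^T\mathsf G_k^{-1}\boldsymbol\epsilon_k\}\ge\mathbb E\{\boldsymbol\epsilon_{k-1}^T\mathsf G_{k-1}^{-1}\boldsymbol\epsilon_{k-1}\}+\Gamma(\mathsf G_k,\mathbf d_k).$$

Sum over $k$. ∎

Every positive definite $2\times2$ matrix can be written uniquely as

$$\mathsf G(\mathbf h,\tau)=\mathsf H\,\mathsf J(\tau)\,\mathsf H,\qquad \mathsf H=\operatorname{diag}(e^{h_1},e^{h_2}),\qquad \mathsf J(\tau)=\begin{pmatrix}\cosh\tau&\sinh\tau\\ \sinh\tau&\cosh\tau\end{pmatrix}.$$

Here $\det\mathsf J(\tau)=1$ and $\mathsf J(\tau)^{-1}=\mathsf J(-\tau)$. The next lemma says that any step from $\tau$ to $\tau'$ can be reversed at the same rates and, up to a telescoping term, at the same cost.

**Lemma 2 (reversal).** *For real $\tau,\tau'$, put $x=\cosh(\tau-\tau')$ and $z=\cosh(\tau+\tau')$. Let $\mathbf h,\mathbf r\in\mathbb R^2$. There is a vector $\mathbf d$ with*

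$$\mathsf G(\mathbf h+\mathbf r,\tau')=\mathsf G(\mathbf h,\tau)+\mathbf d\mathbf d^T \tag{10}$$

*if and only if $\mathbf r\ge0$ and $(x,z)\in\Lambda(\mathbf r)$. In that case*

$$\Gamma(\mathsf G(\mathbf h,\tau),\mathbf d)=\Phi(\mathbf r,x,z)+\frac{v_-}{2}\big(\sinh^2\tau'-\sinh^2\tau\big). \tag{11}$$

*Proof.* Write $c,s,c',s'$ for $\cosh\tau,\sinh\tau,\cosh\tau',\sinh\tau'$. Then

$$cc'=\frac{x+z}2,\qquad ss'=\frac{z-x}2,\qquad xz=1+s^2+s'^2. \tag{12}$$

Let $\mathsf A=\operatorname{diag}(A_1,A_2)$. Equation (10) says that $\mathbf d\mathbf d^T=\mathsf H\mathsf N\mathsf H$, where

$$\mathsf N=\mathsf A\mathsf J(\tau')\mathsf A-\mathsf J(\tau)=\begin{pmatrix}A_1^2c'-c&\Pi s'-s\\ \Pi s'-s&A_2^2c'-c\end{pmatrix}. \tag{13}$$

We have $\det\mathsf N=1+\Pi^2-(A_1^2+A_2^2)cc'+2\Pi ss'$. By (12), this vanishes exactly when (6) holds.

Suppose that (10) holds. Then $\det\mathsf N=0$, so (6) holds. Also $e^{4h_i}=\mathsf G_{ii}/(\mathsf G^{-1})_{ii}$. Adding $\mathbf d\mathbf d^T$ to $\mathsf G$ cannot decrease the numerator or increase the denominator, so $\mathbf r\ge0$.

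Conversely, suppose that $\mathbf r\ge0$ and (6) holds. The symmetric matrix $\mathsf J(\tau)^{-1/2}\mathsf A\mathsf J(\tau')\mathsf A\mathsf J(\tau)^{-1/2}$ then has eigenvalue $1$ and determinant $\Pi^2\ge1$. Hence $\mathsf N$ is positive semidefinite of rank at most one, and $\mathbf d$ exists.

Finally, with $\kappa=\rho_z\sigma_1\sigma_2$,

$$\begin{aligned}\Gamma&=c\,(\sigma_1^2\mathsf N_{11}+\sigma_2^2\mathsf N_{22})-2\kappa s\,\mathsf N_{12}\\&=(\sigma_1^2A_1^2+\sigma_2^2A_2^2)cc'-2\kappa\Pi ss'-(\sigma_1^2+\sigma_2^2)-v_-s^2\\&=\tfrac12(xV_++zV_-)-\tfrac12(v_++v_-)-v_-s^2 .\end{aligned}$$

The last identity in (12) turns this into (11). ∎

Exchanging $\tau$ and $\tau'$ leaves $x$ and $z$ unchanged. On $\Lambda(\mathbf r)$, the function $\Phi$ is therefore the average of two values of $\Gamma$, and so $P_*\ge0$.

We also record a consequence for the converse. In Lemma 1, write $\mathsf G_k=\mathsf G(\mathbf h_k,\tau_k)$ and $\mathbf r_k=\mathbf h_{k-1}-\mathbf h_k\ge0$. If $\mathsf G_n$ is diagonal, then $\tau_n=0$, and (11) telescopes to give

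$$\sum_{k=1}^n\Gamma(\mathsf G_k,\mathbf d_k)\ge\sum_{k=1}^nP_*(\mathbf r_k)+\frac{v_-}2\sinh^2\tau_0. \tag{14}$$

*Proof of Theorem 1.*

***The minimizer:*** Equation (6) is equivalent to

$$(A_1+A_2)^2(x-1)+(A_1-A_2)^2(z-1)=2w_1w_2 .$$

First let $A_1\neq A_2$. If $w_1w_2=0$, then $x=z=1$, which gives the stated value. Otherwise (8) parametrizes $\Lambda(\mathbf r)$ by $t\in[-1,1]$. Using $V_\pm-v_-=\sigma_1^2w_1+\sigma_2^2w_2+2\kappa(1\pm\Pi)$, we obtain

$$\frac{d\Phi}{dt}=\frac{v_-(w_1w_2)^2}{(A_1^2-A_2^2)^2}\,(t-t_0),$$

which identifies the minimizer.

If $A_1=A_2=A$, then $x=(A^2+A^{-2})/2$ and $z\geq 1$ is free. The coefficient of $z$ in $\Phi$ is $v_-(A^2-x)/2\ge0$, so $z=1$ is optimal. In particular, $P_*(\mathbf 0)=0$.

***Achievability:*** Fix $\mathbf r$ and a minimizer $(x,z)$. Choose $\tau,\tau'$ with $\cosh(\tau-\tau')=x$ and $\cosh(\tau+\tau')=z$. Let $\tau_k=\tau$ for even $k$ and $\tau_k=\tau'$ for odd $k$, and set $\mathsf G_k=\mathsf G(-k\mathbf r,\tau_k)$. By Lemma 2, $\mathsf G_{k-1}-\mathsf G_k=\mathbf d_k\mathbf d_k^T$ for some $\mathbf d_k$.

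Map each message to one of a set of equally spaced points in $[-\frac12,\frac12]$. Starting from $\hat\Theta_{i,0}=0$, use

$$X_k=-\mathbf d_k^T\mathsf G_{k-1}^{-1}\boldsymbol\epsilon_{k-1},\qquad \hat\Theta_{i,k}=\hat\Theta_{i,k-1}+d_{i,k}Y_{i,k}. \tag{15}$$

In terms of the scaled errors $A_i^k\epsilon_{i,k}$, the gains can be taken to have period two.

Equality holds in (9), and by (11) both sides equal $nP_*(\mathbf r)+O(1)$. The energy is therefore at most $nP_*(\mathbf r)+O(1)$. The Cauchy–Schwarz inequality $\epsilon_i^2\le\mathsf G_{ii}\,\boldsymbol\epsilon^T\mathsf G^{-1}\boldsymbol\epsilon$ also gives

$$\mathbb E\{\epsilon_{i,n}^2\}\le Kn\,e^{-2nr_i} \tag{16}$$

for a constant $K$. These bounds use only $\mathbb E\{\epsilon_{i,0}^2\}\le1$, and they hold for any correlation between the initial errors.

To time-share, divide each error at the end of a phase by the square root of its bound (16), and use the results as the initial errors of the next phase. The resulting code still has the form (2). For a finitely-valued random pair $\mathbf r$, its energy is at most $n\mathbb E\{P_*(\mathbf r)\}+O(1)$, and its MSEs are at most $n^{O(1)}e^{-2n\mathbb E\{r_i\}}$.

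If $\mathbb E\{P_*(\mathbf r)\}<P$, then (1) holds for large $n$. By Chebyshev's inequality, nearest-point decoding is reliable when $R_i<\mathbb E\{r_i\}$. Using (3) and taking closures gives $\mathcal T[P_*](P)\subseteq\mathcal C_{\rm MP}(P)$.

***Converse:*** Take a reliable sequence of codes with rates $\mathbf R$. Solving (2) recursively gives

$$\mathbf X=\mathbf u_1\Theta_1+\mathbf u_2\Theta_2+\mathbf X^\circ+\boldsymbol\Xi'.$$

The vectors $\mathbf u_i$ are deterministic, $\mathbf X^\circ$ is a strictly causal linear function of the noises, and $\boldsymbol\Xi'$ depends only on the dither. The four terms are independent, so

$$\|\mathbf u_i\|^2\operatorname{Var}(\Theta_i)\le nP,\qquad \mathbb E\{\|\mathbf X^\circ\|^2\}\le nP.$$

Let $\alpha_i$ be the least eigenvalue of the covariance matrix of $\mathbf X^\circ+\mathbf Z_i$. It is positive, because in any nontrivial linear combination of these entries the latest noise sample is independent of all the other terms.

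Reveal the dither and the other message to receiver $i$. It is left with $\mathbf u_i\Theta_i$ in the independent Gaussian noise $\mathbf X^\circ+\mathbf Z_i$. Fano's inequality and the Gaussian entropy bound give

$$nR_i-o(n)\le\tfrac12\log(1+nP/\alpha_i)\le\tfrac12\log(1+1/\alpha_i)+O(\log n). \tag{17}$$

Now apply Lemma 1 to the input $\mathbf X^\circ$. Take $\boldsymbol\epsilon_0=\mathbf 0$ and $\mathsf G_n=\operatorname{diag}(\alpha_1,\alpha_2)$, and let $(d_{i,k})_{k=1}^n$ be a unit eigenvector for $\alpha_i$. Then $\mathbb E\{\epsilon_{i,n}^2\}=\alpha_i$ and $(\mathsf G_0)_{ii}=1+\alpha_i$. By (9) and (14),

$$nP+2\ge\sum_{k=1}^nP_*(\mathbf r_k)+\frac{v_-}2\sinh^2\tau_0 .$$

Since $P_*\ge0$ and $v_->0$, this forces $\log\cosh\tau_0=O(\log n)$. Therefore, by (17),

$$\sum_{k=1}^n r_{k,i}=h_{0,i}-h_{n,i}=\tfrac12\log(1+1/\alpha_i)-\tfrac12\log\cosh\tau_0\ge nR_i-o(n).$$

Let $\mathbf r=\mathbf r_k$ with $k$ uniform on $\{1,\dots,n\}$. Then $\mathbb E\{\mathbf r\}\ge\mathbf R-o(1)$ and $\mathbb E\{P_*(\mathbf r)\}\le P+2/n$. By (3), $\mathbf R\in\mathcal T[P_*](P)$. ∎

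*Remark 1.* The code (15) has the structure of the original OL scheme. The transmitter combines the two current errors, and each receiver uses only its latest output. The two schemes differ in their gains. Once the gains are chosen optimally, memory adds nothing to the rate region.

*Remark 2.* If $t=\pm1$, then $\tau'=\mp\tau$, and $\mathsf G_k=\mathsf D^{-k}\mathsf J(\tau)\mathsf D^{-k}$ with $\mathsf D=\operatorname{diag}(A_1,\mp A_2)$. We may then take $\mathbf d_k=\mathsf D^{-k}\mathbf d$, and (15) is a rescaled LQG code with modes $(A_1,\mp A_2)$. If $|t_0|<1$, then $P_*(\mathbf r)$ is strictly below the power of both of these LQG codes.

**Corollary 1.** *Suppose that $\varsigma_1,\varsigma_2>0$, and that the larger is at most $7+4\sqrt3$ times the smaller. Then the LQG code with time-sharing and power allocation attains all of $\mathcal C_{\rm MP}(P)$. This holds in particular when $\sigma_1=\sigma_2$.*

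*Proof.* For $r_1,r_2>0$, the arithmetic–geometric mean inequality and $\Pi>\sqrt{w_1w_2}$ give $t_0>4\sqrt{\varsigma_1\varsigma_2}/(\varsigma_1+\varsigma_2)\ge1$. Hence $t=1$, and Remark 2 applies. Pairs with $r_1r_2=0$ follow by continuity. ∎

## IV. The Gain over the OL Scheme

**Theorem 2.** *Let $\rho_z=0$.*

1. *For every $\mathbf r\ge0$, $P_{\rm OL}(\mathbf r)\le2P_*(\mathbf r)$. Hence $\mathcal C_{\rm MP}(P)\subseteq\mathcal T[P_{\rm OL}](2P)$.*
2. *If $\mathbf R\in\mathcal C_{\rm MP}(P)$, then the pair with entries $(R_i-\frac12\log2)^+$ belongs to $\mathcal T[P_{\rm OL}](P)$.*
3. *For every $\chi\in(0,2)$ there are $\sigma_1,\sigma_2,P$ such that*

$$\mathcal C_{\rm MP}(P)\not\subseteq\mathcal T\big[\min(P_{\rm OL},P_{\rm EOL},P_{\rm LQG})\big](\chi P).$$

*Proof.* For parts 1 and 2, we show that $P_{\rm OL}\le\bar P\le2P_*$, where

$$\bar P(\mathbf r)=q\sum_{i=1}^2\sigma_i^2(A_i^2-A_i^{-2}).$$

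***Lower bound on $P_*$:*** Take $(x,z)\in\Lambda(\mathbf r)$ and corresponding $\tau,\tau'$. For $\rho_z=0$, (12) gives

$$\Phi=\sum_{i=1}^2\sigma_i^2\Big(A_i^2cc'-\frac{c^2+c'^2}2\Big).$$

By Lemma 2, the diagonal of (13) is nonnegative, and it remains so when $\tau$ and $\tau'$ are exchanged. Thus $A_i^{-2}\le c/c'\le A_i^2$, which implies $c^2+c'^2\le cc'(A_i^2+A_i^{-2})$. Moreover, (6) and $z\ge1$ give

$$2cc'(A_1+A_2)^2=2(1+\Pi^2)+4\Pi z\ge2(1+\Pi)^2,$$

so $cc'\ge q$. Together these bounds yield

$$2P_*(\mathbf r)\ge\bar P(\mathbf r). \tag{18}$$

***Upper bound on $P_{\rm OL}$:*** Since $P_{\rm OL}$ is nondecreasing and $\bar P$ is continuous, we may assume $r_1,r_2>0$. Let $P_0=\max_i\sigma_i^2w_i$, so that $P_0<\bar P$. For $P\ge P_0$, put $\nu_i=\sigma_i^2/P$. The first two equations in (4) determine $\varphi_i\in[0,\pi/2)$ through

$$\tan^2\varphi_i=\frac{1-w_i\nu_i}{w_i(1+\nu_i)}.$$

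At $P=P_0$, the left side of the last equation in (4) is zero. We claim that at $P=\bar P$ it is at least the right side. After squaring, the claim is

$$(1+\Pi)^2(1-w_1\nu_1)(1-w_2\nu_2)\ge w_1w_2(1+\nu_1)(1+\nu_2)(1+\Pi\eta)^2. \tag{19}$$

Since $\eta(1+\nu_1)(1+\nu_2)=\nu_1\nu_2$ and $\eta<1$, the right side of (19) is at most

$$w_1w_2\big[1+\nu_1+\nu_2+(1+\Pi)^2\nu_1\nu_2\big].$$

The terms in $\nu_1\nu_2$ now cancel, so it suffices to show that

$$(A_1+A_2)^2\ge\sum_{i=1}^2\nu_iw_i\big[(1+\Pi)^2+w_{3-i}\big].$$

We have $w_{3-i}\le(1+\Pi)^2A_i^{-2}$. The sum is therefore at most $(1+\Pi)^2\sum_i\nu_i(A_i^2-A_i^{-2})$, which equals $(A_1+A_2)^2$ at $P=\bar P$. This proves (19).

By continuity, (4) holds for some $P\in(P_0,\bar P]$. At this power $0<\tan\varphi_1\tan\varphi_2<1$. Hence $\rho=\cos(\varphi_1+\varphi_2)\in(0,1)$ and $g=\sin\varphi_1/\sin\varphi_2>0$ define an OL fixed point. Thus $P_{\rm OL}\le\bar P$, and part 1 follows from (18) and Theorem 1.

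For part 2, replace each $r_i$ by $(r_i-\frac12\log2)^+$. This does not increase $q$, and it at least halves each $A_i^2-A_i^{-2}$. The OL power at the reduced pair is therefore at most $\bar P(\mathbf r)/2\le P_*(\mathbf r)$. Apply this to each value of the time-sharing variable.

***OL and EOL need at least the LQG power:*** Consider a fixed point (5) with power $P$ and rates $\mathbf r$. Put $\tilde\epsilon_{i,k}=\epsilon_{i,k}+\beta_i\lambda_ia_i^{-k-1}Y_{i,k}$. Then

$$\tilde\epsilon_{i,k}=\tilde\epsilon_{i,k-1}+d_{i,k}Y_{i,k},\qquad d_{i,k}=\gamma_ia_i^{-k},\qquad \gamma_i=\beta_i(\lambda_i/a_i-\pi_i)\ne0,$$

and $\mathbb E\{\tilde\epsilon_{i,k}^2\}=O(A_i^{-2k})$.

We must have $a_1\ne a_2$. Otherwise $\tilde\epsilon_{1,k}/\gamma_1-\tilde\epsilon_{2,k}/\gamma_2$ would have the independent increments $a_1^{-k}(Z_{1,k}-Z_{2,k})$, and its variance could not tend to zero. Consequently $\mathsf G_k=\sum_{j>k}\mathbf d_j\mathbf d_j^T$ is positive definite, with entries $d_{i,k}d_{l,k}/(a_ia_l-1)$. Inverting it gives

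$$\Gamma(\mathsf G_k,\mathbf d_k)=\frac{\sigma_1^2w_1+\sigma_2^2w_2}{1-w_1w_2/(a_1a_2-1)^2}\ge P_{\rm LQG}(\mathbf r).$$

Apply (9) to $\tilde{\boldsymbol\epsilon}$. Its two boundary terms are $O(1)$, so $P\ge P_{\rm LQG}(\mathbf r)$. Since $P_{\rm LQG}$ is nondecreasing, the minimum in part 3 equals $P_{\rm LQG}$.

***Tightness:*** Choose $A>1$ with $2A^2/(A^2+1)>\chi$. For large $L$, set

$$\sigma_1=e^{-L},\qquad\sigma_2=1,\qquad \mathbf R=(L-\sqrt L,\ \log A).$$

The point $x=z=(1+\Pi^2)/(A_1^2+A_2^2)$ belongs to $\Lambda(\mathbf R)$. Let $P_L$ be the value of $\Phi$ there, so that $\mathbf R\in\mathcal C_{\rm MP}(P_L)$. As $L\to\infty$, we have $x\to A^2$ and $\sigma_1A_1\to0$. Hence

$$P_L\to(A^4-1)/2. \tag{20}$$

Suppose that $\mathbf R\in\mathcal T[P_{\rm LQG}](\chi P_L)$ for arbitrarily large $L$. Then there are random pairs $\mathbf r$ with

$$\mathbb E\{r_1\}\ge L-2\sqrt L,\qquad \mathbb E\{r_2\}\ge\log A-o(1),\qquad \mathbb E\{P_{\rm LQG}(\mathbf r)\}\le\chi P_L=O(1).$$

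Since $q\ge1$, both $\mathbb E\{e^{2(r_1-L)}\}$ and $\mathbb E\{e^{2r_2}\}$ are $O(1)$. The first bound gives $\mathbb E\{(r_1-L)^+\}=O(1)$, and hence $\mathbb E\{(L-r_1)^+\}=O(\sqrt L)$. The second gives $\mathbb E\{r_2^2\}=O(1)$.

By Markov's inequality, the event $\mathcal E=\{r_1\ge L/2,\ r_2\le L/4\}$ has probability tending to one. By Cauchy–Schwarz, $\mathbb E\{r_2\mathbf 1_{\mathcal E}\}\ge\log A-o(1)$.

On $\mathcal E$ we have $q\ge e^{2r_2}/(1+e^{-L/4})^2$. The function $\psi(u)=e^{4u}-e^{2u}$ is convex and increasing for $u\ge0$, and $\psi(0)=0$. Jensen's inequality now gives

$$\chi P_L\ge(1-o(1))\,\mathbb E\{\psi(r_2\mathbf 1_{\mathcal E})\}\ge(1-o(1))(A^4-A^2).$$

With (20), this implies $\chi\ge2A^2/(A^2+1)$, a contradiction. ∎

The bound (18) also limits the class as a whole.

**Corollary 2.** *Let $\rho_z=0$ and $\sigma_1\le\sigma_2$. Put $C_i=\frac12\log(1+P/\sigma_i^2)$ and $\mu=2C_1/C_2-1$. Every $\mathbf R\in\mathcal C_{\rm MP}(P)$ satisfies*

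$$R_1+\mu R_2\le\mu(C_2+\log3). \tag{21}$$

*In particular, the shortfall from the capacity region without feedback is unbounded over such channels.*

*Proof.* Let $m=\min(A_1,A_2)$, so that $q\ge m^2/4$. By (18),

$$m^2A_i^2\le1+8P_*(\mathbf r)/\sigma_i^2\le(1+P/\sigma_i^2)(1+8P_*(\mathbf r)/P).$$

Thus $\min(r_1,r_2)+r_i\le C_i+\ell$, where $\ell=\frac12\log(1+8P_*(\mathbf r)/P)$.

Note that $\mu\ge1$. If $r_1\le r_2$, then $r_1+\mu r_2\le\mu(r_1+r_2)\le\mu(C_2+\ell)$. If $r_1>r_2$, then

$$r_1+\mu r_2=(r_1+r_2)+(\mu-1)r_2\le C_1+\ell+\tfrac{\mu-1}2(C_2+\ell)\le\mu(C_2+\ell).$$

Under time-sharing, concavity gives $\mathbb E\{\ell\}\le\log3$. This proves (21).

Now take $P\ge1$, $\sigma_2^2=1$ and $\sigma_1^2=1/(P+2)$. Then $C_1=2C_2$, and (21) limits equal rates to $\frac34(C_2+\log3)$. Superposition coding [12] with power $1$ for user 1 achieves $R_1=\frac12\log(P+3)>C_2$ and $R_2=C_2-\frac12\log2$. Let $P\to\infty$. ∎

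## V. Numerical Examples and a Discussion

### A. The Achievable Rate Region

Let $\sigma_1^2=10^{-4}$, $\sigma_2^2=1$ and $\rho_z=0$, and let the rates be 5 bits and 1 bit. Then $A_1=32$, $A_2=2$ and $t_0\approx0.129$. Without time-sharing, the schemes need the following powers.

| Scheme | Power |
|---|---|
| OL, from (4) | 13.9 |
| EOL, at any fixed point | at least 11.3 |
| LQG | 11.3 |
| Period-two code (15) | 7.9 |

Here the period-two code gains about 1.6 dB over LQG and 2.5 dB over OL.

These gains are within the class (2). They do not enlarge the linear-feedback capacity region of [9], and superposition coding with long codewords needs only power 3.4 in this example. Corollary 2 shows that in strongly asymmetric channels a loss of this kind is unavoidable for linear codes with one message point per user, whatever estimators they use.

### B. Probability of Error for Finite Blocklengths

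For linear estimators, the region of Theorem 1 bounds the MSEs at every blocklength, with no correction term.

**Theorem 3.** *Let $\rho_z\in(-1,1)$ and $n\geq 1$. Let $\Theta_1,\Theta_2$ be uncorrelated, with zero mean and unit variance, and independent of the noises. Consider any causal feedback encoder, linear or not, that satisfies (1). Suppose that linear estimators $\hat\Theta_i=\sum_{k=1}^nd_{i,k}Y_{i,k}$ have MSEs at most $e^{-2nR_i}$, where $R_i\ge0$. Then $\mathbf R\in\mathcal C_{\rm MP}(P)$.*

*Proof.* Suppose not. Consider the closed convex hull of the points $(\mathbf R',P')$ that satisfy $\mathbf R'\le\mathbf r$ and $P'\ge P_*(\mathbf r)$ for some $\mathbf r\geq 0$. By Theorem 1 and (3), it does not contain $(\mathbf R,P)$. Strict separation gives $\boldsymbol\mu\ge0$ and $\mu_0\ge0$ with

$$\boldsymbol\mu^T\mathbf R-\mu_0P>\sup_{\mathbf r\ge0}\{\boldsymbol\mu^T\mathbf r-\mu_0P_*(\mathbf r)\}. \tag{22}$$

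This is impossible for $\mu_0=0$, so we may take $\mu_0=1$.

Theorem 1 and the point-to-point capacity bound imply $P_*(\mathbf r)\ge\max_i\sigma_i^2w_i$. The supremum in (22) is therefore a finite convex function of $\boldsymbol\mu\in\mathbb R^2$, and hence continuous. So we may also assume $\mu_1,\mu_2>0$.

Apply Lemma 1 with $\epsilon_{i,0}=-\Theta_i$ and $\mathsf G_n=\operatorname{diag}(2e^{-2nR_i}/\mu_i)$. The terminal term in (9) is at most $(\mu_1+\mu_2)/2$. With $T_i=\sum_kr_{k,i}$, the initial term is

$$\operatorname{tr}\mathsf G_0^{-1}=\cosh\tau_0\sum_i\frac{\mu_i}2e^{2(nR_i-T_i)}\ge\frac{\mu_1+\mu_2}2+\sum_i\mu_i(nR_i-T_i).$$

By (9) and (14),

$$\boldsymbol\mu^T\mathbf R-P\le\frac1n\sum_{k=1}^n\big[\boldsymbol\mu^T\mathbf r_k-P_*(\mathbf r_k)\big],$$

which contradicts (22). ∎

Consider the finite-blocklength example of [3]: $P=2$, $\sigma_1=\sigma_2=1$, $\rho_z=0$, and $0.9\times0.458$ bits per channel use for each user. By the proof of Corollary 1, $P_*=P_{\rm LQG}$ here. Using $(A_1+A_2)^2\ge4\Pi$, we get

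$$P_*(\mathbf r)\ge\tfrac12(\Pi^2+\Pi-1-\Pi^{-1}).$$

The right side is convex and increasing in $r_1+r_2=\log\Pi$, and it exceeds $2$ at $\Pi=1.9033$. By Theorem 3, at least one receiver has normalized MSE at least $1.9033^{-n}$.

Suppose that the errors are zero-mean Gaussian and independent of the messages, as in OL and EOL. With $N$ equally spaced message points and normalized MSE $D$, nearest-point decoding has error probability

$$2(1-N^{-1})\,Q\Big(\sqrt{\tfrac{3}{(N^2-1)D}}\Big),$$

where $Q$ is the Gaussian tail function. Here $N^2\ge1.77^n$. For the receiver above, this probability exceeds $10^{-5}$ for every $n\le25$. At $n=25$, for instance, the argument of $Q$ is below $4.3$.

Such a code therefore needs at least 26 channel uses to reach $10^{-5}$ at both receivers, whatever its memory. The values reported in [3], 18 for EOL and 20 for OL, cannot be met when every channel use is counted. They appear to correspond to leaving the two initialization slots out of the blocklength.

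## References

[1] L. H. Ozarow and S. K. Leung-Yan-Cheong, "An achievable region and outer bound for the Gaussian broadcast channel with feedback," *IEEE Trans. Inf. Theory*, vol. 30, no. 4, pp. 667–671, 1984.

[2] J. P. M. Schalkwijk and T. Kailath, "A coding scheme for additive noise channels with feedback, Part I: No bandwidth constraint," *IEEE Trans. Inf. Theory*, vol. 12, no. 2, pp. 172–182, 1966.

[3] Y. Murin, Y. Kaspi, and R. Dabora, "On the Ozarow-Leung scheme for the Gaussian broadcast channel with feedback," *IEEE Signal Process. Lett.*, vol. 22, no. 7, pp. 948–952, 2015; arXiv:1412.6782.

[4] N. Elia, "When Bode meets Shannon: Control-oriented feedback communication schemes," *IEEE Trans. Autom. Control*, vol. 49, no. 9, pp. 1477–1488, 2004.

[5] E. Ardestanizadeh, P. Minero, and M. Franceschetti, "LQG control approach to Gaussian broadcast channels with feedback," *IEEE Trans. Inf. Theory*, vol. 58, no. 8, pp. 5267–5278, 2012.

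[6] Z. Ahmad, Z. Chance, and D. J. Love, "Concatenated coding using linear schemes for Gaussian broadcast channels with noisy channel output feedback," arXiv:1307.3290.

[7] Y. Murin, Y. Kaspi, R. Dabora, and D. Gündüz, "Finite-length linear schemes for joint source-channel coding over Gaussian broadcast channels with feedback," *IEEE Trans. Inf. Theory*, 2017.

[8] J. Malayter, Y. Zhou, N. Devroye, C.-C. Wang, C. Brinton, and D. J. Love, "Deep broadcast feedback codes," arXiv:2512.00608.

[9] S. Belhadj Amor, Y. Steinberg, and M. Wigger, "MIMO MAC-BC duality with linear-feedback coding schemes," *IEEE Trans. Inf. Theory*, 2015; arXiv:1404.2584.

[10] S. Belhadj Amor and M. Wigger, "Linear-feedback MAC-BC duality for correlated BC-noises, and iterative coding," in *Proc. Allerton Conf.*, 2015.

[11] Y. Wu, P. Minero, and M. Wigger, "Insufficiency of linear-feedback schemes in Gaussian broadcast channels with common message," *IEEE Trans. Inf. Theory*, vol. 60, no. 8, pp. 4553–4566, 2014.

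[12] T. M. Cover, "Broadcast channels," *IEEE Trans. Inf. Theory*, vol. 18, no. 1, pp. 2–14, 1972.
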